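# COUNTERFACTUALS WITHOUT IDENTIFICATION: LEARNING EVERY REWIND OF A POMDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual samples identify a POMDP when their distribution is known exactly and rank conditions hold. We ask whether the counterfactuals themselves can be learned from finite data, even when the POMDP cannot be identified. A *counterfactual query* takes $Q$ steps, choosing its actions adaptively and rewinding to earlier hidden states as it likes. For every POMDP with at most $r$ states, we show that $\tilde O(Q^3)$ steps of such interaction, times a polynomial in the other parameters, yield one $r$-state model that answers all these queries. Its error on a query is at most a chosen tolerance plus the probability that the query reaches a state the learner was never given. No rank, observability or separation condition is needed. We prove that $\Omega(Q^2/\log Q)$ steps are necessary. The algorithm runs in polynomial time given counterexamples, and without them no algorithm does unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, consider queries with a fixed shape and random actions. An adaptive learner masters all of them in polynomially many steps, whereas a learner that schedules its rewinds in advance needs $Q^{\Theta(\log Q)}$.

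## 1 INTRODUCTION

A world model is often asked what else could have happened. A planner returns to a decision, tries another branch, and then revisits a decision inside that branch. Two models can agree on every ordinary trajectory and still give different answers under such use.

Anonymous (2027) introduces *counterfactual samples* for POMDP identification. Each consists of a history of length $K$ followed by $C$ tests of length $L$ from one hidden state. Their probabilities form the counterfactual system dynamics matrix (CfactSDM). This matrix determines an $r$-state POMDP if $C\ge 2r$, the forward matrix has full rank, and the backward matrix has distinct rows. The theorem takes the exact matrix, which has exponentially many columns, as input.

We make the counterfactuals the target of learning: *how much rewinding does an agent need before it can predict the outcome of every experiment that rewinds?* There are doubly exponentially many such experiments. Two states may also be so similar that no affordable experiment separates them, so recovering the states cannot be the first step.

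Our first contribution is that polynomially many steps suffice (theorem 1). Our algorithm uses saved checkpoints as the states of its model. It converts a wrong answer to any query into a violated linear equation, whose terms can be measured by experiments no longer than the query. These equations live in $r$ dimensions, so few are needed. We complement this with a nearly quadratic lower bound and determine the role of computation (theorems 2 and 3).

Our second contribution concerns queries like those of Anonymous (2027), with a fixed shape and random actions. Any one shape can be fitted by an $r$-state POMDP in polynomial time (theorem 4). Learning all shapes has polynomial cost if the learner adapts its experiments, and quasi-polynomial cost if it does not (theorem 5).

## 2 Problem Setting: POMDP Learning With Rewinds

A POMDP $\mathcal P$ has a state set $\mathcal S$ of size at most $r$, a start state $s_0$, $n$ actions and $m$ observations. Action $a$ in state $s$ yields observation $o$ and next state $t$ with probability $J^{ao}(s,t)$. A random start can be encoded with one extra state. We allow $o$ and $t$ to be correlated, although all our lower bounds have the product form $J^{ao}(s,t)=O^a_{s,o}T^a_{s,t}$.

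**Definition 1** (Counterfactual query)**.** *A $Q$-step query $E$ is a possibly randomized procedure that grows a tree. Node $0$ holds $s_0$. At step $i\le Q$, the query picks an earlier node $u_i$ and an action $a_i$, using what it has seen so far. A fresh draw from $J$ at the state of $u_i$ produces an observation $o_i$ and the hidden state of a new node $i$. We write $\mathcal P^E$ for the law of the transcript $(u_i,a_i,o_i)_{i\le Q}$. A* decision query *also accepts or rejects, and $\mathrm{acc}_{\mathcal P}(E)$ is its acceptance probability.*

The learner has the same access, and we call its nodes *checkpoints*. It may return to any checkpoint $c$, but never sees its state $s_c$. Its cost is the number of steps it takes. It knows $r$ and starts with $B\ge1$ checkpoints, the *seeds*, including a checkpoint $c_0$ that holds $s_0$. The seeds could be the nodes of one exploratory trajectory, for example. Let $\mathrm{esc}(E)$ be the probability, under $\mathcal P$, that $E$ reaches a state held by no seed.

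**Definition 2** (Oblivious queries and fixed designs)**.** *A query is* oblivious *if its tree is fixed and its actions are independent and uniform. A learner uses a* fixed design *if it chooses its whole tree and all actions before seeing any observation.*

A counterfactual sample with uniform actions is the oblivious query whose tree is a path of length $K$ that forks into $C$ paths of length $L$.

**A running example.** The POMDP *Relay* has one action and passes a bit $z$ through $D$ stages, each of length $W+2$. Its states are triples $(d,z,u)$, where $d$ is a depth counter and $u$ is an auxiliary bit, initially zero. Stage $j$ has a secret depth $d_j=(j-1)(W+2)+t_j$, with $t_j\in\{1,\dots,W\}$.

- On entering depth $d_j$, it sets $u$ to a fair random bit.
- On leaving depth $d_j$, it draws a fair bit $i$ and replaces $(z,u)$ by $(u\oplus iz,\ i)$.
- At depth $d_j+1$, it emits $u$ and then clears it.
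- At depth $D(W+2)$, it stays put and emits $z$. All other steps emit $0$.

One trajectory carries either $u$ or $u\oplus z$ onward, and so says nothing about $z$. Forking at exactly depth $d_j$ can collect both shares, but reading each share requires further forks in the later stages. For $D=2$, the two values of the initial bit therefore give the same CfactSDM from the start state for all $K,L,C$. A nested query tells them apart. Section C.3 proves both facts.

## 3 Learning All Counterfactual Queries

**Theorem 1** (One model for every query)**.** *Given $Q$ and $\eta,\delta\in(0,1)$, algorithm 1 takes*
$$\frac{Q^3}{\eta^2}\cdot\mathrm{poly}\Big(r,B,n,m,\log\frac{Q}{\eta\delta}\Big)$$
*steps. With probability at least $1-\delta$, it returns a POMDP $\hat{\mathcal P}$ with at most $r$ states such that, for every $Q$-step query $E$,*
$$\|\hat{\mathcal P}^E-\mathcal P^E\|_{\mathrm{TV}}\le\eta+\mathrm{esc}(E).$$

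If the seeds cover the states, the last term vanishes. In that case, for every $[0,1]$-valued reward on transcripts, a $Q$-step policy that is optimal in $\hat{\mathcal P}$ is $2\eta$-optimal in $\mathcal P$. Some term like $\mathrm{esc}(E)$ is unavoidable, because an unexplored combination lock can hide a state for exponentially long. All proofs are in the appendices.

### 3.1 Turning Wrong Answers into Probes

A natural approach is to refine a partition of the states, separating two states when their successors are classified differently. Each new classifier then calls the previous one many times, so the cost multiplies over as many as $r$ rounds. We use measurements that never call one another.

A *probe* is a randomized procedure that takes a checkpoint, makes at most $Q$ steps, and accepts or rejects. It may also step from other checkpoints fixed in advance. We identify a probe with its vector $v\in[0,1]^{\mathcal S}$ of acceptance probabilities.

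The learner keeps a set $\mathcal C$ of checkpoints, the *core*. A *model* $h$ is a POMDP with state set $\mathcal C$, start state $c_0$ and kernel $h^{ao}(c,c')$. Its *residual* on a probe is
$$g_h^{cao}(v)=\sum_{c'\in\mathcal C}h^{ao}(c,c')\,v(s_{c'})-\sum_{t\in\mathcal S}J^{ao}(s_c,t)\,v(t).\tag{1}$$
This is linear in $v$, and both sums can be estimated by sampling.

Because the states of $h$ are real checkpoints, a query can begin in the model and finish in the environment. Switching at a uniformly random step gives *audit probes* $v_{cao}$ that satisfy
$$\mathrm{acc}_h(E)-\mathrm{acc}_{\mathcal P}(E)=Q\sum_{c,a,o}g_h^{cao}(v_{cao}).\tag{2}$$
Thus a wrong answer always exposes a probe with a large residual.

### 3.2 Finding Wrong Answers by Disagreement

Call a model *consistent* if its estimated residuals are small on all probes collected so far. If two consistent models disagree on a query, one of them is wrong. Finding such a disagreement takes no interaction. Section A.1 gives the parameters.

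**Algorithm 1** Counterfactual Auditing

1. Let the core be the seeds, and let the list of probes be empty.
2. *Close the core.* Sample successors of the core checkpoints. Add any successor that the probes separate from the whole core, and repeat until none is found.
3. *Audit.* Search for consistent models $h_1,h_2$ and a decision query $E$ with $\mathrm{acc}_{h_1}(E)-\mathrm{acc}_{h_2}(E)>\eta$. If they exist, form the audit probes of both models. Append the probe whose estimated residual is largest in absolute value, and go to step 2.
4. Return a consistent model in which at most $r$ checkpoints are reachable, discarding the others.

Only the searches in steps 3 and 4 are inefficient. A teacher in the style of Angluin (1987) removes them, together with the need for seeds.

**Theorem 2** (Polynomial time with counterexamples)**.** *Suppose a teacher either accepts a proposed model or returns a $Q$-step decision query whose acceptance probability the model gets wrong by more than $\eta$. There is a learner that starts from $c_0$ alone and, with probability at least $1-\delta$, has a model with at most $r$ states accepted after $O(r\log(2rnmQ/\eta))$ proposals. It obeys the step bound of theorem 1. Its running time is polynomial in that bound and in the time needed to run the teacher's queries.*

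### 3.3 Limits on Steps and Time

One acceptance probability can be estimated to constant accuracy in $O(Q)$ steps. Learning all of them costs almost a factor of $Q$ more.

**Theorem 3** (Lower bounds)**.** *Consider a learner that is given a seed for every state and, with probability at least $2/3$, achieves error at most $1/4$ on all $Q$-step queries.*

*(a) It needs $\Omega(Q^2/\log Q)$ steps on POMDPs with $O(\log Q)$ states, three actions and two observations.*

*(b) It cannot run in time $\mathrm{poly}(r,B,n,m,Q)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 4 Learning Oblivious Queries

In this section the learner starts from $c_0$ alone, and we assume nothing about which states are easy to reach. "Polynomial" refers to $r,n,m,Q,1/\eta$ and $\log(1/\delta)$. The upper bounds hold with probability at least $1-\delta$.

**Theorem 4** (One shape)**.** *For a given oblivious $Q$-step query $E$, a POMDP with at most $r$ states and $\|\hat{\mathcal P}^E-\mathcal P^E\|_{\mathrm{TV}}\le\eta$ can be learned in polynomial time.*

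In particular, the law of a counterfactual sample can be fitted by an $r$-state POMDP in time polynomial in $K$, $L$ and $C$, whatever the ranks of the forward and backward matrices.

**Theorem 5** (All shapes)**.** *Consider learning the laws of all oblivious $Q$-step queries to within $\eta$ in total variation.*

*(a) An adaptive learner can do so in polynomially many steps.*

*(b) A fixed design can do so with steps and running time $Q^{O(\log Q)}$ times a polynomial.*

*(c) Every fixed design needs $Q^{\Omega(\log Q)}$ steps, even when $r\le Q$, $n=1$, $m=2$, $\eta=1/4$ and $\delta=1/3$.*

**The running example, revisited.** A query that knows the secret depths of Relay forks five ways in each stage and has $5^D$ leaves. A fixed design must be ready for all $W$ possible depths in every stage, which takes $\Omega(W^D)$ leaves. Setting $W=5^D$ gives part (c).

## 5 Related Work

Larsen & Skou (1991) showed that tests which copy the hidden state characterize probabilistic bisimulation. Azarmehr et al. (2026) study the access model of definition 1, without actions. They ask how many steps it takes to distinguish two start states of a *known* chain. Theorem 1 learns an unknown system against all tests of a given size, with an exponent that does not depend on the number of states.

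Polynomial sample bounds for POMDPs are known when observations reveal enough about the state (Liu et al., 2022), or when states are disclosed in hindsight (Lee et al., 2023). Kakade et al. (2023) and Liu & Moitra (2025) learn hidden Markov models from samples conditioned on chosen prefixes. Their oracle differs from ours, and their target is the law of one uncontrolled trajectory.

The closest method is the *policy emulator* of Krishnamurthy et al. (2025). It also builds a tabular model on saved states and refines it with test policies. It applies to block MDPs under a concentrability condition, and its cost grows with the logarithm of the size of the policy class. For our queries that logarithm is exponential in $Q$.

Several of our tools are borrowed. Identity (2) is a stochastic, branching version of the counterexample analysis of Rivest & Schapire (1993). Lemma 3 is the usual determinant bound on linear eluder dimension (Russo & Van Roy, 2013). Theorem 3(b) repeats the hidden-clause gadget of Papadimitriou & Tsitsiklis (1987). Secret sharing along a tree appears in Mossel (2001), and trees containing all small trees are classical (Chung et al., 1981).

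## 6 Conclusion

An agent that can rewind can learn to predict every counterfactual query that stays among the states it was given, without identifying the POMDP. The cost is polynomial if the agent chooses its experiments adaptively. Two questions remain open here. The optimal exponent of $Q$ in theorem 1 lies between two and three. We also do not know whether theorem 5(a) can be achieved in polynomial time.

## A Full Algorithm and Proofs of Theorems 1 and 2

### A.1 The Full Algorithm

**Parameters.** Set
$$\gamma=\frac{\eta}{4Q(B+r)nm}.$$
Let $k$ be the least positive integer with $2^k\ge(1+1024k^2/\gamma^2)^r$, so $k=O(r\log(r/\gamma))$. Let $\tau$ be the power of two with
$$\frac{\gamma}{32\sqrt k}<\tau\le\frac{\gamma}{16\sqrt k}.$$
To *estimate a probability within $\alpha$* means to average $\lceil\Lambda/\alpha^2\rceil$ fresh runs, where $\Lambda\ge1$ is fixed below.

**Closing the core.** One pass of step 2 has three parts.

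1. For every listed probe $v$ and all $c,a,o$, compute estimates $\hat v(c)$ of $v(s_c)$ and $\hat w_v^{ao}(c)$ of $\sum_tJ^{ao}(s_c,t)v(t)$, within $\tau$.
2. For every $c\in\mathcal C$, action $a$ and scale $\alpha\in\{1,\frac12,\frac14,\dots,\tau\}$, draw $\lceil r\alpha\Lambda/\tau\rceil$ successors of $c$ under $a$. Estimate every listed probe on each successor, within $\alpha$.
3. Suppose a successor drawn at scale $\alpha$ differs from each core checkpoint by more than $2\alpha$ in some estimated probe value. Add one such successor to the core and start a new pass.

After a pass with no addition, a model $h$ is *consistent* if
$$\Big|\sum_{c'}h^{ao}(c,c')\,\hat v(c')-\hat w_v^{ao}(c)\Big|\le14\tau\quad\text{for all }c,a,o\text{ and all listed }v.\tag{3}$$

**Auditing.** The consistent models form a rational polytope. There are finitely many deterministic decision queries, and their acceptance probabilities are polynomials in $h$. The search in step 3 is therefore decidable, and its strict inequality has a rational solution if it has any. To estimate a residual $g_h^{cao}(v_{cao})$, we estimate each of the two sums in (1) within $\tau$.

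**The good event.** The algorithm aborts on appending a $k$th probe or adding an $r$th checkpoint. The *good event* is that:

- every estimate has its stated accuracy; and
- in every draw at scale $\alpha$, each successor state of probability at least $\tau/(r\alpha)$ appears.

Given the past, each of these requirements fails with probability at most $2e^{-\Lambda}$, by Hoeffding's inequality or directly. There are at most $\Lambda\cdot\mathrm{poly}(r,B,n,m,Q,1/\eta)$ of them. Hence some $\Lambda=O(\log(2rBnmQ/(\eta\delta)))$ gives the good event probability at least $1-\delta$. We work on this event for the rest of appendix A.

### A.2 A Consistent Model Close to the Truth

**Lemma 1.** *At most $r-1$ checkpoints are ever added. After each completion of step 2, some consistent model $h^\star$ has at most $r$ reachable states and satisfies $\|(h^\star)^E-\mathcal P^E\|_{\mathrm{TV}}\le\mathrm{esc}(E)$ for every $E$.*

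*Proof.* If a successor has the same state as a core checkpoint, their estimates differ by at most $\alpha+\tau\le2\alpha$. So every addition brings a new hidden state into the core, which proves the first claim.

For $t\in\mathcal S$, let
$$\Delta(t)=\min_{c\in\mathcal C}\ \max_{v\text{ listed}}|v(t)-v(s_c)|,$$
where an empty maximum is zero. Let $\phi(t)$ attain the minimum. Choose it to hold $t$ whenever some core checkpoint does, and take $\phi(s_0)=c_0$.

Fix $c$ and $a$, and let $p$ be the law of the successor state. A state drawn at scale $\alpha$ in the last pass was not added, so it has $\Delta(t)\le4\alpha$. Suppose $\Delta(t)>4\tau$, and take the largest scale $\alpha$ with $4\alpha<\Delta(t)$. Then $\Delta(t)\le8\alpha$. Since $t$ was not drawn at this scale, $p(t)<\tau/(r\alpha)$, and so $p(t)\Delta(t)\le8\tau/r$. Summing over all states gives
$$\sum_tp(t)\Delta(t)\le4\tau+8\tau=12\tau.$$

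Define $(h^\star)^{ao}(c,c')=\sum_{t:\phi(t)=c'}J^{ao}(s_c,t)$. By the last display, its residuals on listed probes are at most $12\tau$ in absolute value. The estimates add at most $2\tau$, so (3) holds. Its reachable states lie in the image of $\phi$, which has at most $r$ elements.

Finally, run $E$ on $\mathcal P$ and label each node by $\phi$ of its state. While all states are held by seeds, every node has the same state as its label, so the labels and observations evolve according to $h^\star$. This couples the two transcripts until the query escapes. □

### A.3 The Audit Identity

Given a model $h$, a decision query $E$ and a triple $(c,a,o)$, the probe $v_{cao}$ acts on a checkpoint $x$ as follows.

1. Pick $i$ uniformly from $\{1,\dots,Q\}$. Simulate the first $i-1$ steps of $E$ in $h$, so that each node so far is labelled by a core checkpoint.
2. Reject unless $E$ next requests action $a$ at a node labelled $c$.
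3. Give $E$ the observation $o$, and let $x$ stand for node $i$.
4. Finish $E$ in the real environment, with each simulated node standing for its label. Return the verdict of $E$.

**Lemma 2.** *These probes satisfy (2).*

*Proof.* Let $A_i$ be the acceptance probability when the first $i$ steps are simulated in $h$ and the rest are real. Then $A_0=\mathrm{acc}_{\mathcal P}(E)$ and $A_Q=\mathrm{acc}_h(E)$.

Condition on the first $i-1$ simulated steps and on the $i$th request, which is an action $a_i$ at a node labelled $c_i$. Let $f_{i,o}(t)$ be the conditional acceptance probability when step $i$ yields $o$, node $i$ holds $t$, and all later steps are real. The two hybrids differ only in whether $(o,t)$ is drawn from $h$ or from $J$. Hence
$$A_i-A_{i-1}=\mathbb E\sum_o g_h^{c_ia_io}(f_{i,o}).$$
By construction,
$$v_{cao}=\frac1Q\sum_i\mathbb E\big[\mathbf 1\{c_i=c,\ a_i=a\}\,f_{i,o}\big].$$
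Sum over $i$ and use the linearity of the residuals. □

### A.4 Termination

**Lemma 3.** *Suppose every audit includes a model that errs on $E$ by more than $\eta/2$, and all audited models are consistent. Then fewer than $k$ probes are appended.*

*Proof.* The sum in (2) has at most $(B+r)nm$ terms, so some audit probe has a residual above $2\gamma$ in absolute value. Residuals are estimated within $2\tau$. The selected probe therefore has a residual above $2\gamma-4\tau\ge\gamma$ in absolute value.

Let $v_j$ be the $j$th selected probe, where $j\le k$. Regard its residual functional as a vector $g_j\in\mathbb R^{\mathcal S}$. Then $\|g_j\|_2\le2$ and $|g_j^\top v_j|>\gamma$. Consistency gives $|g_j^\top v_i|\le16\tau$ for $i<j$. Put $G_j=\tau^2I+\sum_{i\le j}v_iv_i^\top$. Then
$$g_j^\top G_{j-1}g_j\le4\tau^2+256(j-1)\tau^2\le\gamma^2.$$
Cauchy–Schwarz gives $v_j^\top G_{j-1}^{-1}v_j>1$, so $\det G_j>2\det G_{j-1}$.

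If $k$ probes were appended, bounding the determinant through the trace would give
$$2^k<\frac{\det G_k}{\det G_0}\le\Big(1+\frac{k}{\tau^2}\Big)^r\le\Big(1+\frac{1024k^2}{\gamma^2}\Big)^r.$$
This contradicts the choice of $k$. □

### A.5 Composing the Main Results

*Proof of theorem 1.* If two models disagree by more than $\eta$, one of them errs by more than $\eta/2$. By lemmas 1 and 3, the algorithm reaches step 4 after at most $k+r$ passes.

A valid output exists, namely $h^\star$. Since step 3 found no disagreement, the output and $h^\star$ agree within $\eta$ on every event of every deterministic query. By averaging, the same holds for randomized queries. Lemma 1 and the triangle inequality give the error bound.

For each $(c,a)$, scale $\alpha$ uses $O(r\alpha\Lambda/\tau)\cdot O(k\Lambda/\alpha^2)$ probe runs. The sum over scales is $O(rk\Lambda^2/\tau^2)$. Part 1 of a pass, and each audit, use $O((B+r)nmk\Lambda/\tau^2)$ runs. A run costs at most $Q+1$ steps, and
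$$\tau^{-2}=O\big(kQ^2(B+r)^2n^2m^2/\eta^2\big).$$
Multiplying these gives the step bound. □

*Proof of theorem 2.* Take $B=1$, so the core has at most $r$ checkpoints. After step 2, find a consistent model by linear programming. Lemma 1 guarantees that one exists. Propose it, audit it on the counterexample if there is one, and return to step 2. Lemma 3 bounds the number of proposals by $k$. Each probe runs one stored model and one stored query, so the time is polynomial. □

## B Proof of Theorem 3

### B.1 The Step Bound

**Construction.** Let $Q$ be large, and put $\ell=\lceil2\log_2Q\rceil$ and $\beta=8/\sqrt Q$. Fix a secret $w\in\{0,1\}^\ell$. The states are pairs $(j,z)\in\{0,\dots,\ell-1\}\times\{0,1\}$, and the start is $(0,0)$. The actions are $0$, $1$ and `read`.

At position $j$, action $w_{j+1}$ moves to position $j+1\bmod\ell$, and every other action moves to position $0$. A correct action at position $\ell-1$ is a *completion*. It sets $z=1$ with probability $p$, and nothing else changes $z$. The action `read` emits a random sign with mean $\beta z$. The other actions emit $+1$. The *null* has $p=0$, and the *alternative* has $p=8\ell/Q$.

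**A separating query.** Play $w$ a total of $\lfloor Q/(2\ell)\rfloor$ times, read $\lfloor Q/2\rfloor$ times, and compare the mean sign with $\beta/2$. Under the alternative, $z$ stays zero with probability $e^{-4}+o(1)$. By Hoeffding's inequality, $z$ is misread with probability at most $e^{-4}+o(1)$. The two laws are thus more than $1/2$ apart, so no output is correct for both.

For every $w$, the learner's views of the two systems must therefore be at least $1/3$ apart in total variation. By Pinsker's inequality, their divergence $\mathrm{KL}_w$, taken from the null to the alternative, is at least $2/9$.

**The learner's information.** Suppose the learner takes at most $N\le Q^2$ steps, and give it labelled seeds. Generate the alternative by marking each step independently with probability $p$, where a marked completion sets $z=1$.

Index by $i$ the reads that descend from seeds with $z=0$. Let $X_i$ be the sign observed, and let $k_i(w)$ count the completions on the path to read $i$. Let $Z_i$ indicate that one of these completions is marked. The likelihood ratio of a fixed view is $\mathbb E_{\rm marks}\prod_i(1+\beta X_i)^{Z_i}$. By Jensen's inequality, its negative logarithm is at most
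$$-\sum_i\Pr\nolimits_{\rm marks}[Z_i=1]\,\log(1+\beta X_i).$$
Each coefficient is at most $pk_i(w)$ and is determined before $X_i$ is drawn. Under the null, $X_i$ is a fresh fair sign, and $-\frac12\log(1-\beta^2)\le\beta^2$. Hence
$$\mathrm{KL}_w\le p\beta^2\,\mathbb E_{\rm null}\sum_ik_i(w).$$

A path has at most one completion in its first $\ell$ steps. Any later completion requires the last $\ell$ actions to spell $w$. The null view does not depend on $w$, so averaging over uniform $w$ bounds each $k_i$ by $1+N2^{-\ell}\le2$. Therefore
$$\frac29\le2Np\beta^2=\frac{1024N\ell}{Q^2},$$
which gives $N=\Omega(Q^2/\log Q)$. □

### B.2 The Time Bound

Take a CNF formula with $V$ variables and $M$ clauses. Build a POMDP that carries a hidden bit $z$ through $R=M(V+M)$ rounds. Each round secretly draws a uniform clause and reads an assignment from the next $V$ actions. If the assignment falsifies the clause, the POMDP moves to a dead state. After $R$ successful rounds, it enters a final state that emits $z$. All other states emit a blank.

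This POMDP has polynomially many states. Set $Q=R(V+1)+1$ and simulate the learner, giving it a labelled seed for every state in addition to $c_0$. Let $F$ be the event that a descendant of $c_0$ is final. The simulator can observe $F$.

Suppose the formula is satisfiable. Then some $Q$-step query reveals the bit of $c_0$, so no output is correct for both values of that bit. The runs for the two values can be coupled to agree unless $F$ occurs. Hence $\Pr[F]\ge1/3$.

Suppose it is unsatisfiable. Make all descendants of $c_0$ emit blanks, which does not change $\Pr[F]$. The learner's tree is then independent of the clauses drawn below $c_0$. Each node below $c_0$ is final with probability at most $(1-1/M)^R\le e^{-V-M}$. A polynomial-time learner thus has $\Pr[F]=o(1)$. Repeating the simulation decides satisfiability. □

## C Proofs for Oblivious Queries

### C.1 Fitting One Tree

**Lemma 4.** *For an oblivious query $E$, a fixed design learns in polynomial time a distribution $R$ with $\|R-\mathcal P^E\|_{\mathrm{TV}}\le\eta$. This distribution can be evaluated and sampled in polynomial time.*

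*Proof.* Assume $nm\ge2$. Set $\beta=\eta^2/(3Q)$ and $H=Q\log(nm)$. Each edge of the tree has a label $x=(a,o)$. For a node $u$, let $\pi_u$ be the law of its state, and let $P_{u,s}$ be the law of the labels below $u$ given state $s$. Then $P_{u,s}$ is the product, over edges $e=(u,u')$, of
$$P_{e,s}(x,y)=\frac1n\sum_tJ^x(s,t)\,P_{u',t}(y).$$

*The design.* Give the root the pool $\{c_0\}$. Give every other node $u$ a pool of $M=\lceil(rH/\beta)\log(2rQ/\delta)\rceil$ independent checkpoints drawn from $\pi_u$. With probability at least $1-\delta/2$, each pool contains every state of mass at least $\beta/(rH)$. It then misses mass at most $\beta/H$. From each checkpoint in the pool of $u$, run the subtree below $u$ a total of $N$ times, with $N$ chosen below.

*The fit.* We construct distributions $R_{u,c}$ from the leaves upward. Add a symbol $\bot$ to every pool, with $R_{u,\bot}$ uniform. For a checkpoint $c$ and an edge $e=(u,u')$, consider the mixtures
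$$R_\theta(x,y)=\sum_{c'}\theta(x,c')\,R_{u',c'}(y).$$
Here $\theta$ ranges over the set $\Theta$ of probability vectors whose $d=nm(M+1)$ entries are all at least $\beta/d$. Maximize the average log-likelihood of the $N$ runs from $c$ to within $\beta$. This is a concave problem. Call the result $R_{e,c}$, and set $R_{u,c}=\prod_eR_{e,c}$.

Let $\theta_0$ be uniform. The function $\log(R_\theta/R_{\theta_0})$ lies in $[\log\beta,\log d]$ and is $(d/\beta)$-Lipschitz in $\theta$ for the maximum norm. So the optimization takes polynomial time. Hoeffding's inequality over a grid shows that a polynomial $N$ makes all its empirical means accurate within $\beta$. This holds for all $\theta,e,c$ at once, with probability at least $1-\delta/2$. Then
$$\mathrm{KL}(P_{e,s_c}\|R_{e,c})\le\min_{\theta\in\Theta}\mathrm{KL}(P_{e,s_c}\|R_\theta)+3\beta.$$

*The error.* Let $\kappa_u(t)=\min_c\mathrm{KL}(P_{u,t}\|R_{u,c})$. The symbol $\bot$ ensures $\kappa_u(t)\le H$. Define $\theta^\star$ by sending each successor $t$ of $s_c$ to the pool element attaining $\kappa_{u'}(t)$. By the log-sum inequality, the divergence of $R_{\theta^\star}$ is at most $\mathbb E[\kappa_{u'}(t)\mid s_c]$. Replacing $\theta^\star$ by $(1-\beta)\theta^\star+\beta\theta_0\in\Theta$ adds at most $-\log(1-\beta)\le2\beta$. Since divergence is additive over products,
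$$\mathrm{KL}(P_{u,s_c}\|R_{u,c})\le\sum_{u'\text{ child of }u}\big(\mathbb E[\kappa_{u'}(t)\mid s_c]+5\beta\big).$$
Average over $\pi_u$, using the bound $H$ on the states missing from the pool:
$$\mathbb E_{\pi_u}\kappa_u\le\beta+\sum_{u'\text{ child of }u}\big(\mathbb E_{\pi_{u'}}\kappa_{u'}+5\beta\big).$$
For $R=R_{{\rm root},c_0}$, summing over the tree gives $\mathrm{KL}(\mathcal P^E\|R)\le6Q\beta=2\eta^2$. Pinsker's inequality gives the error bound. Finally, $R$ is a latent tree model on the pools, so it can be sampled from the root and evaluated by dynamic programming. □

*Proof of theorem 4.* Obtain $R$ with accuracy $\eta/8$, and use it as the teacher in theorem 2 with parameter $\eta/2$. For a proposal $h$, let $A=\{y:h^E(y)>R(y)\}$. Membership in $A$ is decidable in polynomial time. By sampling, estimate
$$h^E(A)-R(A)=\|h^E-R\|_{\mathrm{TV}}$$
within $\eta/8$. If the estimate is at most $3\eta/4$, accept, since $h^E$ is then within $\eta$ of $\mathcal P^E$. Otherwise $h^E(A)-\mathcal P^E(A)>\eta/2$, so $E$ with acceptance set $A$ is a counterexample. Divide $\delta$ among these polynomially many steps. □

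### C.2 Upper Bounds for All Trees

*Proof of theorem 5(a).* Use as seeds all nodes of $\lceil(rQ/\eta)\log(rQ/\delta)\rceil$ independent uniform-action walks of length $Q$. With probability at least $1-\delta$, they contain every state that has probability at least $\eta/(rQ)$ at some depth up to $Q$. A union bound over nodes and states then gives $\mathrm{esc}(E)\le\eta$ for every oblivious $E$. Apply theorem 1, and halve $\eta$ and $\delta$. □

*Proof of theorem 5(b).* Let $U_0$ be a single node. Let $U_j$ be a path of $Q$ edges from the root, in which every node has $Q$ extra children, each the root of a copy of $U_{j-1}$. Then $U_j$ has at most $(Q+1)^{2j}$ nodes.

It contains every rooted tree with at most $Q$ edges and fewer than $2^{j+1}$ nodes. To see this, map the path that always follows a largest child subtree onto the path of $U_j$. Every subtree hanging off it has fewer than $2^j$ nodes and embeds by induction.

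Apply lemma 4 to $U_j$ with $j=\lfloor\log_2(Q+1)\rfloor$. The law of every oblivious $Q$-step query is a marginal of the law on $U_j$, and marginalizing does not increase total variation. □

### C.3 The Lower Bound for Fixed Designs

Consider Relay and any fixed tree. A node has *level* $j$ if its depth is $j(W+2)$. Call every level-$D$ node *live*. Call a node of level $j-1$ live if it has a descendant at depth $d_j$ with two distinct children, each of which has a live descendant of level $j$.

**Lemma 5.** *If a node of some level is not live, the law of the observations below it does not depend on its bit $z$.*

*Proof.* We use downward induction on the level. Consider a node of level $j-1$ that is not live. Its descendants at depth $d_j$ have independent masks $u$, so it suffices to treat one of them.

At most one child of that descendant has a live descendant of level $j$. By induction, the observations below each other child depend only on that child's bit $i$. The exceptional child holds $(u\oplus iz,\ i)$. For either value of $z$, this pair is uniform and independent of the other children's bits $i$. □

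When $D=2$, a tree with only one branching node has no live root. This proves the claim about the CfactSDM in section 2.

**Lemma 6.** *For independent uniform $t_1,\dots,t_D$, the root of a tree with $N$ edges is live with probability at most $N/W^D$.*

*Proof.* Fix a node of level $j-1$ and condition on $t_{j+1},\dots,t_D$. These determine its live descendants of level $j$. If there are $X$ of them, the paths leading to them branch at no more than $X$ nodes. So at most $X$ values of $t_j$ make the node live. The expected number of live nodes therefore drops by a factor of at least $W$ from each level to the one above. At level $D$ it is at most $N$. □

*Proof of theorem 5(c).* Let $D=\lfloor\log_{50}Q\rfloor$ and $W=5^D$. Relay has at most $4(D(W+2)+1)\le Q$ states.

Consider the tree of depth $D(W+2)+1$ that forks five ways at every secret depth and nowhere else. It has at most $5^D(D(W+2)+1)\le Q$ edges. The bit at a fork can be recovered whenever bits are recovered from one child with $i=0$ and one with $i=1$. Success depends only on the independent bits $i$. If recovery fails with probability $f\le1/8$ at one level, it fails at the level above with probability at most
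$$2\Big(\frac{1+f}{2}\Big)^5\le2\Big(\frac9{16}\Big)^5<\frac18.$$
This query thus recovers the initial bit with probability at least $7/8$. Its two possible laws are at least $3/4$ apart.

Now draw the initial bit and the secrets uniformly, independently of the design. Someone who knows the secrets can read the bit from any $1/4$-accurate output, and so guesses it with probability at least $2/3$. By lemmas 5 and 6, a design with at most $N$ steps permits success probability at most $\frac12+\frac{N}{2W^D}$. Hence
$$N\ge\frac{W^D}{3}=\frac{5^{D^2}}{3}=Q^{\Omega(\log Q)}.\qquad\square$$
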